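# Why Long Target Periods Stabilise Temporal Difference Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep reinforcement learning commonly bootstraps from a target network that is refreshed only every $k$ steps. Fellows, Smith and Whiteson (2023) showed that if fitted policy evaluation is stable, then so is this scheme once $k$ exceeds an explicit threshold, even with off-policy data and nonlinear function approximation. We give a half-page proof of their theorem and of the error bound behind it, from one identity and one mean-square recursion. The proof recovers their threshold and their whole range of stepsizes. It also gives a second threshold that does not involve the temporal difference (TD) Jacobian, and a noise term of order $\sqrt\alpha$ in the stepsize $\alpha$. The latter corrects the noise term in the published bound. A scalar example attains both of our constants.

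## 1 Introduction

Target networks entered common use with deep $Q$-networks (Mnih et al., 2015). They guard against the instability of TD learning under the *deadly triad* of bootstrapping, function approximation and off-policy data (Sutton & Barto, 2018). Fellows et al. (2023), henceforth FSW, model them by *partially fitted policy evaluation* (PFPE), which takes $k$ stochastic gradient steps against each frozen target. Their main result, Theorem 4, states that a certain condition function falls below one when $k$ is large enough. Its content comes from their Theorem 3 and Corollary 3.1, which say that this function controls the error. We prove this whole chain.

FSW reach it through three lemmas. One describes the exact fit to a frozen target, one factorises the expected update in three ways, and one bounds the expected error of a single step. They then treat the last, the intermediate and the first step of each period separately, converting between first and second moments at every step.

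We keep their idea of comparing the iterates with the exact fit, and simplify the rest in two ways. First, we expand the expected update about the fit. Evaluated at the TD fixed point, this identity locates the fit, and evaluated at an iterate, it shows that the step contracts. Second, we measure *squared* distance to the fit throughout the period. Every step then obeys the same recursion, the variances add, and we return to the TD fixed point only at the end. No intermediate lemma is needed.

The shorter argument also proves more. It controls the root-mean-square error, its contraction factor never exceeds FSW's, and it shows that the TD Jacobian can be dropped from the analysis whenever the TD step is not already a contraction.

## 2 Preliminaries

*Theorems 1 and 2 are proved in Appendix B, which depends on no other appendix.*

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and set $0^0=1$.

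### 2.1 Reinforcement Learning

We evaluate a policy $\pi$ in a Markov decision process with discount $\gamma$ and Bellman operator $\mathcal T^\pi$, using an approximator $Q_\omega$ with parameters $\omega\in\mathbb R^n$. In a sample $\varsigma=(s,a,r,s',a')$, the state $s$ has distribution $d$, the action $a$ follows a behaviour policy $\mu$, the pair $(r,s')$ comes from the environment, and $a'\sim\pi(s')$. The sampled and expected TD vectors are

$$\delta(\omega,v,\varsigma)=\big(r+\gamma Q_v(s',a')-Q_\omega(s,a)\big)\nabla_\omega Q_\omega(s,a),\qquad \delta(\omega,v)=\mathbb E[\delta(\omega,v,\varsigma)].$$

Thus $\delta(\omega,v)=-\nabla_\omega\mathcal L(\omega;v)$ for the loss $\mathcal L(\omega;v)=\frac12\mathbb E_{d,\mu}[(Q_\omega-\mathcal T^\pi Q_v)^2]$. We fix a TD fixed point $\omega^\star$, meaning $\delta(\omega^\star,\omega^\star)=0$, and a convex region $\mathcal X$ containing it.

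**Assumption 1 (Sampling).** The samples $\varsigma_0,\varsigma_1,\dots$ are i.i.d.

## 3 Partially Fitted Policy Evaluation

### 3.1 Targets and Fits

From a deterministic $\omega_0=\bar\omega_0$, PFPE with period $k\ge1$ and stepsize $\alpha>0$ performs

$$\omega_{kl+i+1}=\omega_{kl+i}+\alpha\,\delta(\omega_{kl+i},\bar\omega_l,\varsigma_{kl+i})\quad(0\le i<k),\qquad \bar\omega_{l+1}=\omega_{k(l+1)}.$$

Ordinary TD is the case $k=1$. We call $z$ a *fit* of the target $v$ if $\delta(z,v)=0$. Fitted policy evaluation (FPE) replaces each target by its fit.

**Assumption 2 (Bounded Variance).** For all $\omega,v\in\mathcal X$, we have $\mathbb E\|\delta(\omega,v,\varsigma)-\delta(\omega,v)\|^2\le\sigma^2$.

**Assumption 3 (Containment).** Almost surely, $\mathcal X$ contains every iterate $\omega_i$ and a fit of every target $\bar\omega_l$.

These are the conditions that FSW's proof uses, although their statements leave parts of them implicit. They state the variance bound for $\omega=v$, but their Lemma 4 applies it with $\omega\ne v$, and Section 6.2 shows that the weaker form is insufficient. They also apply bounds over $\mathcal X$ along segments and, in the last step of the proof of their Theorem 3, at the fit. Under the hypotheses of the main theorem, fits lie in $\mathcal X$ automatically when it is $\mathbb R^n$ or a ball about $\omega^\star$ (Appendix A).

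### 3.2 Jacobian Analysis

Let $\partial_1,\partial_2$ denote the Jacobians of $\delta$ in its two arguments. With $x_t=(1-t)\omega+t\omega'$, FSW's *path-mean Jacobians* are

$$\bar H(\omega,\omega';v)=-\int_0^1\partial_1\delta(x_t,v)\,dt,\qquad \bar J_\delta(\omega,\omega';u)=\int_0^1\partial_2\delta(u,x_t)\,dt,$$

$$\bar J_{\rm TD}(\omega,\omega')=\int_0^1(\partial_1\delta+\partial_2\delta)(x_t,x_t)\,dt.$$

Like FSW, we take $\delta$ to be regular enough that these exist and the fundamental theorem of calculus holds along segments of $\mathcal X$. Continuous differentiability suffices. This gives

$$\delta(\omega',v)-\delta(\omega,v)=\bar H(\omega,\omega';v)(\omega-\omega'),\tag{1}$$

$$\delta(\omega^\star,v)=\bar J_\delta(v,\omega^\star;\omega^\star)(v-\omega^\star),\qquad \delta(v,v)=\bar J_{\rm TD}(v,\omega^\star)(v-\omega^\star).\tag{2}$$

## 4 Non-asymptotic Analysis

### 4.1 Convergence Analysis

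Three constants describe a gradient step, an FPE step and a TD step respectively.

**Definition 1 (Condition Function).** With all suprema taken over $\mathcal X$, let

$$\rho=\sup_{\omega,\omega',v}\|I-\alpha\bar H(\omega,\omega';v)\|,$$

$$F=\sup_{\omega,v}\|\bar H(\omega,\omega^\star;v)^{-1}\bar J_\delta(v,\omega^\star;\omega^\star)\|,\qquad T=\sup_v\|I+\alpha\bar J_{\rm TD}(v,\omega^\star)\|.$$

We suppose that the inverses exist and the suprema are finite. The condition function is

$$\mathcal C(\alpha,k)=F+\rho^{k-1}(T+F).$$

FSW write $|1-\alpha\lambda_H^\star|$, $\|\bar J^\star_{\rm FPE}\|$ and $\|\bar J^\star_{\rm TD}\|$ for $\rho$, $F$ and $T$. For the last argument of $\bar J_\delta$ we follow their Assumption 5 and their proofs, from which their Definition 1 differs.

**Theorem 1.** *Let Assumptions 1–3 hold. Write $e_l=(\mathbb E\|\bar\omega_l-\omega^\star\|^2)^{1/2}$ and define*

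$$c_k=F+\rho^{k-1}\min\{\rho(1+F),\,T+F\},\qquad \nu_k=\alpha\sigma\Big(\sum_{j=0}^{k-1}\rho^{2j}\Big)^{1/2}.$$

*Then $e_{l+1}\le c_k\,e_l+\nu_k$ for every $l\ge0$.*

In $c_k$, the term $F$ is the error that an exact fit would leave, and the other term is the cost of stopping after $k$ steps. The theorem concerns one period, so it also applies when the stepsize changes between periods.

### 4.2 Properties of the Bound

**Property 1: Comparison.** Let $\sigma_k=\alpha\sigma\sum_{j<k}\rho^j$. Then $c_k\le\mathcal C(\alpha,k)$ and $\nu_k\le\sigma_k$. The proof of Theorem 1 also gives its first-moment form, so

$$\mathbb E\|\bar\omega_{l+1}-\omega^\star\|\le\mathcal C(\alpha,k)\,\mathbb E\|\bar\omega_l-\omega^\star\|+\sigma_k.$$

This is the inequality derived in the proof of FSW's Theorem 3. Their closed form for $\sigma_k$ equals our sum when $0<\alpha\lambda_H^\star\le1$. Their statement has $\alpha\sigma_k$ in place of $\sigma_k$, which Section 6.1 shows to be false.

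**Property 2: Independence of the TD Jacobian.** We always have $c_k\le F+(1+F)\rho^k$, with equality when $\rho\le1\le T$. However badly conditioned the TD step is, $T$ need not enter the choice of $k$.

### 4.3 Breaking the Deadly Triad

The main theorem has two hypotheses, which are FSW's Assumptions 5 and 7.

**Assumption 4 (FPE Stability).** $F<1$.

**Assumption 5 (Eigenvalue Regularity).** There are constants $0<\lambda_{\min}\le\lambda_{\max}<\infty$ with $\lambda_{\min}I\preceq\nabla^2_\omega\mathcal L(\omega;v)\preceq\lambda_{\max}I$ for all $\omega,v\in\mathcal X$.

**Theorem 2.** *Let Assumptions 4 and 5 hold, let $0<\alpha<2/(\lambda_{\min}+\lambda_{\max})$, and put $q=1-\alpha\lambda_{\min}$.*

*(i) We have $\mathcal C(\alpha,k)<1$ whenever*

$$k>1+\frac{\log(1-F)-\log(T+F)}{\log q},\tag{3}$$

*where the right side is read as $-\infty$ if $T+F=0$.*

*(ii) Let Assumptions 1–3 also hold, and let $k$ satisfy either (3) or*

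$$k>\frac{\log(1-F)-\log(1+F)}{\log q}.\tag{4}$$

*Then $c_k<1$, $\nu_k\le\sigma\sqrt{\alpha/\lambda_{\min}}$, and for every $c\in[c_k,1)$ and $l\ge0$,*

$$\mathbb E\|\bar\omega_l-\omega^\star\|\le e_l\le c^l\|\bar\omega_0-\omega^\star\|+\frac{1-c^l}{1-c}\,\nu_k.\tag{5}$$

Part (i) is FSW's Theorem 4. Part (ii) gives the geometric convergence of their Corollary 3.1, with the radius corrected.

The limiting error can still be made arbitrarily small. If $k\ge\log(4/(1-F))/(\alpha\lambda_{\min})$, then $q^k\le(1-F)/4$. Hence $c_k\le(1+F)/2$ and

$$\limsup_{l\to\infty}e_l\le\frac{2\sigma}{1-F}\sqrt{\frac{\alpha}{\lambda_{\min}}}.$$

## 5 Related Work

**Inexact Inner Solvers.** It is classical that a convergent linear iteration remains convergent when its inner solve is replaced by enough iterative steps (Nichols, 1973; Frommer & Szyld, 1992). Our factor $F+(1+F)\rho^k$ is the nonlinear counterpart of the usual norm estimate for such two-stage methods. Splitting the error at the exact inner solution, with a mean-square bound on the inner loop, appears in the analysis of linear on-policy TD by Lee & He (2019) and of lazy deployment by Mendler-Dünner et al. (2020). The mean-square recursion is standard for stochastic gradient descent (Moulines & Bach, 2011). None of these devices is ours. Our contribution is the direct derivation of FSW's theorem, with sharper constants, from their path-mean hypotheses.

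**Target Networks with Linear Approximation.** Piché et al. (2022), Che et al. (2024) and Wu et al. (2025) study how long periods inherit the stability of fitted iteration. The threshold of Che et al. has a form similar to (4). Lee (2026) treats linear $Q$-learning through the joint spectral radius. These results do not cover nonlinear approximators.

**Nonlinear Contraction Arguments.** Asadi et al. (2023) prove convergence of deterministic updates when strong convexity dominates sensitivity to the target. Van der Werf et al. (2026) give a short root-mean-square analysis of stochastic updates under a condition of the same kind, and allow the variance to grow with the iterates. Both results certify every period, including $k=1$. They therefore cannot cover a problem and stepsize for which TD diverges and a longer period converges, as in Section 6.1. We know of no earlier proof of the full theorem other than FSW's.

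## 6 Examples

Both examples have one action, $\gamma\in(0,1)$, a scalar linear approximator $Q_\omega(s)=\phi(s)\omega$, region $\mathcal X=\mathbb R$ and fixed point $\omega^\star=0$.

### 6.1 A Single Sampled State

Let $d$ be concentrated on a state with feature $1$, whose successor has feature $-f/\gamma$ with $0\le f<1$. Rewards are $\pm\sigma$ with equal probability, where $\sigma>0$. Then $\delta(\omega,v,\varsigma)=r-fv-\omega$, so $F=f$, $\rho=|1-\alpha|$ and $T=|1-\alpha(1+f)|$. One period maps $v$ to

$$\big((1+f)(1-\alpha)^k-f\big)v+\alpha\sum_{j=0}^{k-1}(1-\alpha)^jr_{k-1-j}.$$

**Sharpness.** The second term has root mean square exactly $\nu_k$. For $1<\alpha<2$ and odd $k$, the coefficient of $v$ has modulus exactly $c_k$.

**Stabilisation.** Take $f=1/2$ and $\alpha=3/2$, which Theorem 2 allows with $\lambda_{\min}=1/4$ and $\lambda_{\max}=1$. TD has multiplier $-5/4$ and diverges. Here $c_2=7/8$, whereas $\mathcal C(\alpha,k)<1$ only from $k=3$.

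**The published radius.** Take $f=0$, $\alpha<1/6$ and $\bar\omega_0=0$. A noise term $\alpha\sigma_k$ would imply $\limsup_l\mathbb E|\bar\omega_l|\le\alpha\sigma_k/(1-\mathcal C)=\alpha\sigma$. However, $\bar\omega_l$ is a weighted sum $S$ of independent signs whose variance tends to $\alpha\sigma^2/(2-\alpha)$. Such sums satisfy $\mathbb ES^4\le3(\mathbb ES^2)^2$, so Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2/3)^{1/2}$. Therefore $\liminf_l\mathbb E|\bar\omega_l|\ge\sigma\sqrt{\alpha/6}>\alpha\sigma$.

**Regularisation.** FSW propose securing FPE stability with a regulariser that vanishes when $\omega=v$. We keep it as a hypothesis, as their Theorem 4 does. In one dimension, Assumptions 4 and 5 force $\bar J_{\rm TD}=\bar J_\delta-\bar H<0$ at $\omega^\star$, and such a regulariser leaves $\bar J_{\rm TD}$ unchanged. Taking $f=-3/2$ above gives $\bar J_{\rm TD}=1/2$, so no such regulariser secures both assumptions.

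### 6.2 Variance away from the Diagonal

Sample two states with equal probability, with $\phi^2\in\{1/2,3/2\}$, successor features $(\phi-1/\phi)/\gamma$ and zero rewards. Then $\delta(\omega,v,\varsigma)=(\phi^2-1)v-\phi^2\omega$. This has mean $-\omega$, and zero variance when $\omega=v$.

For $\alpha=0.9$ and $k=2$ we have $\mathcal C=0.01$. If the variance were needed only at $\omega=v$, it would follow that $\mathbb E|\bar\omega_1|\le0.01|\bar\omega_0|$. In fact $\bar\omega_1=(0.01\pm0.405)\bar\omega_0$ with equal probabilities, so $\mathbb E|\bar\omega_1|=0.405|\bar\omega_0|$.

## 7 Conclusions

The stability of PFPE follows from expanding the expected update about the exact fit. The fit is closer to the TD fixed point than the target is, and the iterates approach the fit geometrically in mean square, up to noise. This recovers FSW's threshold, gives another that is free of the TD Jacobian, and shows that with a long enough period the limiting error is of order $\sqrt\alpha$.

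## A Derivations

Throughout the appendices we translate the parameters so that $\omega^\star=0$.

### A.1 Existence of Fits in a Ball

Let Assumptions 4 and 5 hold, and let $\mathcal X$ be $\mathbb R^n$ or a ball about $0$. We show that every $v\in\mathcal X$ has a fit in $\mathcal X$. The point $v=0$ is its own fit.

For $v\neq0$, let $z$ minimise $\mathcal L(\cdot;v)$ over $\{\omega:\|\omega\|\le\|v\|\}$. The first-order condition is $\delta(z,v)=tz$ for some $t\ge0$, with $t=0$ if $\|z\|<\|v\|$. Put $H=\bar H(z,0;v)$, which is symmetric positive definite. By (1) and (2),

$$z=\big[(H+tI)^{-1}H\big]\,H^{-1}\bar J_\delta(v,0;0)\,v.$$

The bracket has norm at most one, so $\|z\|\le F\|v\|<\|v\|$. Hence $t=0$ and $z$ is a fit.

## B Proofs

### B.1 Convergence Analysis

*Proof of Theorem 1.* Condition on the samples that determine $v=\bar\omega_l$, and let $z\in\mathcal X$ be a fit of $v$. Relabel the iterates of the next period as $\omega_0=v,\dots,\omega_k=\bar\omega_{l+1}$. Since $\delta(z,v)=0$, equation (1) reads

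$$\delta(\omega,v)=\bar H(z,\omega;v)(z-\omega)\qquad\text{for all }\omega\in\mathcal X.\tag{6}$$

At $\omega=0$, the left side is $\bar J_\delta(v,0;0)v$ by (2). At a general $\omega$, (6) says that the mean step $G(\omega)=\omega+\alpha\delta(\omega,v)$ satisfies $G(\omega)-z=(I-\alpha\bar H(z,\omega;v))(\omega-z)$. These two observations give

$$\|z\|\le F\|v\|,\qquad\|G(\omega)-z\|\le\rho\|\omega-z\|.\tag{7}$$

Given the past, $\omega_{i+1}$ has mean $G(\omega_i)$ and variance at most $\alpha^2\sigma^2$, so

$$\mathbb E\|\omega_{i+1}-z\|^2\le\mathbb E\|G(\omega_i)-z\|^2+\alpha^2\sigma^2.$$

By (7) and induction, $\mathbb E\|\omega_k-z\|^2\le\rho^{2(k-1)}\|G(v)-z\|^2+\nu_k^2$.

By (7), $\|G(v)-z\|\le\rho(1+F)\|v\|$. Also $\|G(v)-z\|\le(T+F)\|v\|$, because $G(v)=(I+\alpha\bar J_{\rm TD}(v,0))v$ by (2). The triangle inequality in $L^2$ now yields

$$\mathbb E\|\omega_k\|\le\big(\mathbb E\|\omega_k\|^2\big)^{1/2}\le\|z\|+\rho^{k-1}\|G(v)-z\|+\nu_k\le c_k\|v\|+\nu_k.$$

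Taking the $L^2$ norm over the conditioning samples proves the theorem. Taking the expectation instead gives the first-moment form used in Property 1. ∎

### B.2 Breaking the Deadly Triad

*Proof of Theorem 2.* Each $\bar H$ is an average of Hessians along a segment of $\mathcal X$, so it is symmetric with spectrum in $[\lambda_{\min},\lambda_{\max}]$. The stepsize condition gives $0<q<1$ and $\alpha\lambda_{\max}-1<q$. Hence $\rho\le q$.

Since $\log q<0$, conditions (3) and (4) say respectively that

$$q^{k-1}(T+F)<1-F\qquad\text{and}\qquad q^k(1+F)<1-F.$$

The first gives $c_k\le\mathcal C(\alpha,k)<1$, which proves (i). The second gives $c_k<1$. Iterating Theorem 1 yields (5), and $\nu_k^2\le\alpha^2\sigma^2/(1-q)=\alpha\sigma^2/\lambda_{\min}$. ∎

## C Extensions

A stabilising period exists even if $\mathcal X$ contains the iterates but not the fits, although we do not obtain the threshold (3) in that case. Keep the other assumptions and the stepsize condition of Theorem 2, use the notation of Appendix B.1, and put $\kappa=\lambda_{\max}/\lambda_{\min}$.

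By (1) and (2), $\delta(\omega,v)=\bar H(\omega,0;v)(u_\omega-\omega)$ for a vector $u_\omega$ with $\|u_\omega\|\le F\|v\|$. The residuals $g_i=\delta(\omega_i,v)$ therefore satisfy

$$\|\omega_k\|\le F\|v\|+\|g_k\|/\lambda_{\min},\qquad\|g_0\|\le\lambda_{\max}(1+F)\|v\|.$$

Write $\omega_{i+1}-\omega_i=\alpha(g_i+\xi_i)$, where $\xi_i$ is the sampling error. Then (1) gives $g_{i+1}=g_i-\alpha\bar H(\omega_{i+1},\omega_i;v)(g_i+\xi_i)$, so $\|g_{i+1}\|\le q\|g_i\|+\alpha\lambda_{\max}\|\xi_i\|$. Iterating and taking $L^2$ norms,

$$e_{l+1}\le\big(F+\kappa(1+F)q^k\big)e_l+\kappa\sigma/\lambda_{\min}.$$

The factor multiplying $e_l$ is below one once $k$ exceeds the threshold (4) by more than $\log\kappa/\log(1/q)$.
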